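# Duplication Is Optimal for Relativizing Amplification from Random Examples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boneh, Lipton and Szemerédi amplify weak learning under the uniform distribution by running the weak learner on the XOR of $m$ copies of the target. This needs only random examples, but it raises the input length from $n$ to $mn$. We show that no relativizing method does better. For every fixed $\delta>0$ there is an oracle relative to which no circuit of size $2^{o(n)}$ built from the target, with fewer than $(1-\delta)(m+1)n$ inputs, improves on the XOR bound by more than a factor $1-o(1)$.

As an application, for each rational $0<\alpha\le 1/2$ we give an oracle relative to which polynomial-size circuits can be learned with advantage $2^{-O(n^\alpha)}$ in time $2^{O(n^\alpha)}$, while reaching error $1/5$ without advice takes time $2^{\Omega(n^{\alpha/(1-\alpha)})}$ for infinitely many $n$. Duplication attains this exponent.

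## 1 Introduction

Boneh, Lipton and Szemerédi [BLS], extending [BL93], use Yao's XOR Theorem to turn weak learning into strong learning under the uniform distribution. We write function values as $\pm1$, so that XOR is multiplication. To learn a function $f$ of $n$ variables, they run the weak learner on its *$m$-th duplication*
$$f_m(x_1,\dots,x_m)=f(x_1)\cdots f(x_m).$$
They stress that this requires no queries to $f$. Its cost is that the weak learner's time and advantage are measured at input length $mn$.

In complexity theory this cost can be avoided. The derandomized XOR lemma of [IW97] amplifies constant hardness to advantage $2^{-\Omega(n)}$ with $O(n)$ inputs. We ask whether any such saving is possible with random examples alone.

**Definition 1** *A* construction *is a circuit $C$ with $\ell$ inputs and one output which, besides ordinary gates, has gates for an unspecified function of $n$ variables. We write $C^f$ for the function computed when these gates compute $f$. The size of $C$ counts its inputs, gates and wires.*

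A construction may evaluate $f$ at correlated or adaptively chosen points, and may combine the values in any way.

An algorithm *learns $g$ with correlation $\gamma$* if, from uniform random examples of $g$, it outputs with probability at least $2/3$ a circuit $h$ with $\mathbb E[gh]\ge\gamma$. Error $\varepsilon$ means correlation $1-2\varepsilon$. Relative to an oracle, both the algorithm and $h$ may query the oracle.

By Levin's form of the XOR Theorem, learning $f_m$ with correlation noticeably above $(1-2\varepsilon)^m$ suffices to learn $f$ with error $\varepsilon$ (Proposition 7). Our main result is that no construction of comparable input length has a lower threshold.

**Theorem 2** *Fix a rational $0<\delta\le 1/2$ and a polynomial-time computable rational $\varepsilon=\varepsilon(n)$ with $n^{-O(1)}\le\varepsilon\le1/4$. There are an oracle $\mathcal O$ and classes $\mathcal F_n$ of functions of $n$ variables, computed by $\mathcal O$-circuits of size $O(n)$, such that the following hold relative to $\mathcal O$.*

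1. *There is an algorithm with this guarantee for all large $n$. Let $f\in\mathcal F_n$, and let $C$ be any construction with $\ell$ inputs and size at most $s$, where $\max(n,1/\varepsilon)\le s\le2^{\delta n/24}$. Given $n,\ell,s$, the algorithm learns $C^f$ with correlation*
$$\gamma=\Big(1-\frac5n\Big)(1-2\varepsilon)^m,\qquad m=\Big\lfloor\frac{\ell}{(1-\delta)n}\Big\rfloor,$$
*in time polynomial in $s$ and $1/\gamma$.*

2. *Every algorithm with running time and advice length at most $2^{\delta n/4}$ fails, for all large $n$, to learn $\mathcal F_n$ with error $(1-1/n)\varepsilon$. The advice may depend on $\mathcal O$ and $n$.*

For example, suppose we want error $1/n$ from correlation $n^{-c}$. Duplication achieves this with $(1+o(1))\frac c2n^2\ln n$ inputs. Now take $\varepsilon=1/(n-1)$ in Theorem 2. No relativizing argument achieves it with polynomial-size constructions of $(1-2\delta)\frac c2n^2\ln n$ inputs, even if it may call a weak learner for all of them. So duplication is optimal including the leading constant.

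The constructions in Theorem 2 use one target and have no $\mathcal O$-gates. Theorem 8 treats all polynomial-size oracle circuits, with a lower bound for learners without advice at infinitely many lengths. Duplication turns weak learning with time and inverse advantage $2^{O(n^\alpha)}$ into learning with constant error in time $2^{O(n^{\alpha/(1-\alpha)})}$. We show that no relativizing argument lowers this exponent. In particular, such a weak learner with $\alpha=1/2$ need not yield any subexponential strong learner.

Earlier lower bounds for hardness amplification concern the complexity of the construction [Vio05, LTW08] or the number of calls made by the decoder [SV10, GSV18]. Their models include the reduction of [IW97], so they cannot force the input length of duplication. Prairie and Tan [PT26], using [IJKW10], amplify from random examples with $m=O(\log(1/\gamma)/\varepsilon)$. Their framework allows other codes in place of XOR, and Theorem 2 limits what any code computed by a construction can gain in input length.

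With membership queries the situation is different. The speedup lemma of [OS17], building on [CIKK16], turns a nontrivial learner for polynomial-size circuits into one running in time $2^{n^\beta}$ for every $\beta>0$. By Theorem 8 it has no relativizing analogue for random examples.

Three of our ingredients come from earlier work. Sensitivity is used as an obstacle to amplification in [Vio05, LTW08]. The conditioning step in Lemma 6 is the presampling, or fixed-set, argument of [Unr07, CDGS18, GSV18]. Functions that reveal a key on correlated inputs are used to separate learning models in [ELSW07]. The new ingredient is Lemma 4, which ties sensitivity to input length for all constructions at once.

Section 2 proves this lemma. Section 3 proves Theorem 2, and Section 4 gives the application to learning circuits.

## 2 The Main Lemma

An input of $\ell$ bits has room for about $\ell/n$ random examples of $f$. If the value of a construction is sensitive to more points than that, then someone who holds only random examples should be unable to compute it. We make this precise.

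Fix $\delta$ and $\varepsilon$ as in Theorem 2, and let $n$ be large. Put
$$\rho=1-2\varepsilon,\qquad T=\lfloor2^{\delta n/2}\rfloor .$$
Call $s$ *admissible* if $\max(n,1/\varepsilon)\le s\le 2^{\delta n/24}$. Whenever $\ell$ is given, $m$ denotes $\lfloor\ell/((1-\delta)n)\rfloor$, so that
$$\ell<(1-\delta)(m+1)n. \tag{1}$$

There are at most $2^{s^2}$ constructions of size at most $s$, and each reads at most $s$ values of $f$ on any input. For use in Section 4, we also allow constructions to have gates for the PSPACE-complete language TQBF. Both facts remain true.

Fix $C$ and $f$. For an input $z$, let $\mathrm{Sens}(z)$ be the set of points $x$ such that changing $f$ at $x$ alone changes $C^f(z)$. Every such point is read in the computation of $C^f(z)$. We can therefore find $\mathrm{Sens}(z)$ by running that computation, and then rerunning it once for each point read, with the value at that point changed. The points read in all these runs form the *footprint* of $z$. It contains $\mathrm{Sens}(z)$ and has at most $2s^2$ points.

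**Definition 3** *Let $s$ be admissible. A list of $s^8$ pairs $(z_i,y_i)\in\{0,1\}^\ell\times\{\pm1\}$ is a* receipt *for $f$ if there is a construction $C$ of size at most $s$, called a* witness, *such that*

- *$C^f(z_i)=y_i$ for all $i$, and*
- *at least $s^5$ indices $i$ are* new, *meaning that $\mathrm{Sens}(z_i)$ has more than $m$ points outside the footprints of $z_1,\dots,z_{i-1}$.*

From now on $f:\{0,1\}^n\to\{\pm1\}$ is uniformly random, and $B$ is obtained from $f$ by changing each value independently with probability $\varepsilon$.

**Lemma 4** *Suppose a computationally unbounded algorithm is given the table of $B$ and $T$ random examples of $f$, and outputs at most $T$ lists. The probability that one of them is a receipt for $f$ is at most $(T+1)2^{-n}$.*

**Proof** Let $S$ be the set of example points. We first show that a receipt must depend on many points outside $S$. We then show that its labels cannot all be guessed.

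Call $(f,S)$ *good* if the following holds for every admissible $s$, every construction $C$ of size at most $s$, and every choice of $s^5$ inputs: the computations of $C^f$ on these inputs together read fewer than
$$r=(s^5-2s^4)(m+1)$$
distinct points of $S$.

Fix $f$, $C$ and the inputs. The computations read at most $s^6$ points. The probability that at least $r$ of the $T$ examples fall among these points is at most
$$(Ts^62^{-n})^r\le2^{-(1-3\delta/4)nr}.$$
Take a union bound over $C$ and the inputs, for fixed $s$ and $\ell$. By (1), the logarithm of the resulting bound is at most
$$s^2+s^5\ell-\Big(1-\frac{3\delta}4\Big)nr\ \le\ s^2+(m+1)n\Big(2s^4-\frac{\delta s^5}4\Big)\ \le\ -ns .$$
Summing over $\ell\le s$ and $s\ge n$ shows that $(f,S)$ is good except with probability $2^{-n}$.

For a list and a construction $C$, let $U_i$ be the set of points outside $S$ and outside the footprints of $z_1,\dots,z_{i-1}$. Define the events
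$$W_i:\ C^f(z_i)\ne y_i,\qquad\qquad A_i:\ C^f(z_i)=y_i\ \text{ and }\ \mathrm{Sens}(z_i)\cap U_i\ne\emptyset .$$
If $(f,S)$ is good and the list is a receipt with witness $C$, then
$$\text{no }W_i\text{ occurs, and at least }2s^4\text{ of the }A_i\text{ occur.} \tag{2}$$
To see this, take $s^5$ new indices, and for each take $m+1$ sensitive points outside the earlier footprints. All these points are distinct. If $A_i$ fails for one of these indices, its $m+1$ points lie in $S$. So if (2) failed, the $s^5$ computations would read at least $r$ points of $S$.

We now bound the probability of (2), without conditioning on goodness. Condition on $B$, the examples and the algorithm's coins. This fixes the lists. The values of $f$ outside $S$ remain independent, and each differs from $B$ with probability $\varepsilon$.

Fix one list and one $C$, and reveal $f$ on the footprints of $z_1,z_2,\dots$ in order. Before step $i$, the values on $U_i$ still have their original independent distribution. After step $i$, both $A_i$ and $W_i$ are decided.

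Condition on the history before step $i$. Map each $f\in A_i$ to the function $f'$ obtained by changing $f$ at the first point $x$ of $\mathrm{Sens}(z_i)\cap U_i$. Then $f'$ has the same history, lies in $W_i$, and has at least $\varepsilon$ times the probability of $f$. The point $x$ is also sensitive at $f'$, so each $f'$ has at most $s$ preimages. Hence
$$\Pr[A_i]\le\frac s\varepsilon\Pr[W_i]\le s^2\Pr[W_i].$$

Let $Z_i$ equal $0$ on $W_i$, equal $1+s^{-2}$ on $A_i$, and equal $1$ otherwise. Its conditional expectation is
$$1-\Pr[W_i]+s^{-2}\Pr[A_i]\le1.$$
Thus $\mathbb E\prod_iZ_i\le1$. By Markov's inequality, (2) has probability at most
$$(1+s^{-2})^{-2s^4}\le2^{-2s^2}.$$
A union bound over $C$ gives $2^{-s^2}\le2^{-n}$ for each list. Summing over the lists, and adding the probability that $(f,S)$ is not good, proves the lemma. □

We will use the lemma through the following game. A *block* is a triple $(f,B,K)$, where $f$ and $B$ are as above and $K\in\{0,1\}^n$ is an independent uniform key. A *secret query* is either a pair $(K',x)$ or a list. It *hits* the block if $K'=K$, or if the list is a receipt for $f$.

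A player receives $B$, $T$ random examples of $f$, and $u=\lceil2n^3/\varepsilon^2\rceil$ unlabelled random test points. It outputs at most $T$ secret queries and a guess for $f$ at each test point. It *passes* if at most $(1-\frac1{2n})\varepsilon u$ guesses are wrong. It *wins* if it passes or if one of its queries hits.

**Corollary 5** *Every player wins with probability at most $2^{-n/2}$.*

**Proof** By Lemma 4 and the independence of $K$, a hit has probability at most $(2T+1)2^{-n}$. The test points are distinct and outside $S$ except with probability $(u^2+uT)2^{-n}$. In that case, given the player's view, the guesses are wrong independently, each with probability at least $\varepsilon$. By Hoeffding's inequality the player passes with probability at most $e^{-n}$. Finally, $T\le2^{n/4}$ and $u$ is polynomial in $n$. □

## 3 Proof of the Main Theorem

Random examples of a highly sensitive construction form a receipt, and our oracle will exchange receipts for keys. We first show that every other construction can be predicted from $B$.

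A *patch* $\pi$ is a partial function from $\{0,1\}^n$ to $\{\pm1\}$. We write $B^\pi$ for $B$ overwritten by $\pi$.

**Lemma 6** *With probability at least $1-4^{-n}$ over $(f,B)$, the following holds for every admissible $s$, every construction $C$ of size at most $s$, and every set $H$ of at most $2s^{10}$ points. If*
$$\mathbb E_z\,|\mathrm{Sens}(z)\setminus H|\le m+\frac1s, \tag{3}$$
*then some patch $\pi$ on at most $s^{17}\rho^{-m}$ points satisfies*
$$\mathbb E_z\big[C^f(z)\,C^{B^\pi}(z)\big]\ge\Big(1-\frac3s\Big)\rho^m. \tag{4}$$

**Proof** Fix $s,C,H$. Let $E$ be the event that (3) holds and no such patch exists. We show that $\Pr[E]<2^{-s^{12}}$. There are at most $2^{5s^{11}}$ pairs $(C,H)$ for each $s\ge n$, so a union bound then proves the lemma.

Suppose that $\Pr[E]\ge2^{-s^{12}}$. The variables $Y_x=(f(x),B(x))$ are independent. Put
$$\eta=\rho^m/s^2,\qquad \kappa=\eta/(2s^2).$$
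Choose a partial assignment $a$ to these variables that maximizes $\Pr[E\mid a]\,e^{-\kappa|a|}$, where $|a|$ is the number of variables assigned. Comparison with the empty assignment gives
$$|a|\le s^{12}/\kappa=2s^{16}\rho^{-m}.$$

Let $\mu$ be the distribution of $(f,B)$ given $a$, and let $\nu$ be its distribution given $a$ and $E$. For an assignment $b$ to further variables, maximality gives
$$\nu(b)=\frac{\Pr[E\mid a,b]}{\Pr[E\mid a]}\,\mu(b)\le e^{\kappa|b|}\mu(b).$$
Apply this to the leaves of any decision tree that reads at most $2s^2$ variables. Its output distributions under $\mu$ and $\nu$ have total variation distance at most $1-e^{-\eta}\le\eta$.

For each $z$, such a tree computes $|\mathrm{Sens}(z)\setminus H|$, a number in $[0,s]$. Since (3) holds throughout $E$,
$$\mathbb E_\mu\mathbb E_z|\mathrm{Sens}(z)\setminus H|\le m+\frac1s+\eta s\le m+\frac2s. \tag{5}$$

Let $D$ consist of $H$ and the points assigned by $a$. Then $|D|\le s^{17}\rho^{-m}$. Let $\pi$ be the restriction of $f$ to $D$.

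Fix $z$ and $\pi$, and regard the output of $C$ as a function $\phi$ of the values outside $D$. Under $\mu$, the restrictions of $f$ and $B$ to these points are uniform and $\rho$-correlated. By Fourier expansion and convexity,
$$\mathbb E[\phi(f)\phi(B)]=\sum_R\rho^{|R|}\hat\phi(R)^2\ge\rho^{\sum_R|R|\hat\phi(R)^2}.$$
The last exponent is the average sensitivity of $\phi$, which is the conditional expectation of $|\mathrm{Sens}(z)\setminus D|$. Average over $z$ and $\pi$, using convexity, (5) and $\rho\ge1/2$. This gives
$$\mathbb E_\mu\mathbb E_z\big[C^f(z)C^{B^\pi}(z)\big]\ge\rho^{m+2/s}\ge\Big(1-\frac2s\Big)\rho^m .$$

For each $z$, the product inside is computed by reading at most $2s$ variables. Passing from $\mu$ to $\nu$ therefore loses at most $2\eta\le\rho^m/s$. So some outcome in $E$ satisfies (4), a contradiction. □

**Proof of Theorem 2**

*The oracle.* For each large $n$, choose $2^n$ independent blocks $(f^{(j)},B^{(j)},K^{(j)})$, and let $\mathcal F_n=\{f^{(j)}\}_j$.

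The *public part* of $\mathcal O$ is the standard complete language for polynomial space with oracle access to all the functions $B^{(j)}$. The *secret part* answers two kinds of queries at each $n$.

- The query $(j,K,x)$ returns $f^{(j)}(x)$ if $K=K^{(j)}$.
- A list returns $(j,K^{(j)},C)$, where $j$ is the least index such that the list is a receipt for $f^{(j)}$, and $C$ is the first witness.

We say that these answers *come from* block $j$. All other secret queries return $\bot$. To view $\mathcal O$ as a language, read its answers one bit at a time. Hardwiring $j$ and $K^{(j)}$ gives an $\mathcal O$-circuit of size $O(n)$ for $f^{(j)}$.

By a union bound and the Borel–Cantelli lemma, almost surely the conclusion of Lemma 6 holds for all blocks at all large $n$.

*The weak learner.* Given examples of $C^f$, the learner proceeds as follows.

1. It submits a list of $s^8$ examples. If the answer is $(j,K^{(j)},C')$, it outputs $C'^{f^{(j)}}$, which can be evaluated using the key.
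2. Otherwise it considers all hypotheses $C'^{(B^{(j)})^\pi}$, where $j$ is arbitrary, $C'$ has size at most $s$, and $\pi$ has at most $s^{17}\rho^{-m}$ points. It outputs one with the greatest correlation on a fresh sample.

The hypotheses in step 2 have descriptions of length $\mathrm{poly}(s,\rho^{-m})$. So a sample of size $\mathrm{poly}(s,\rho^{-m})$ estimates all their correlations to within $\rho^m/s$, with probability $1-o(1)$. The public part of $\mathcal O$ finds the best one and evaluates it. This gives the stated running time.

Any output in step 1 agrees with $s^8$ random examples and is one of at most $2^{n+s^2}$ functions. The probability that step 1 outputs a function with error above $1/s$ is thus at most
$$2^{n+s^2}(1-1/s)^{s^8}=o(1).$$
Error at most $1/s$ gives correlation at least $\gamma$.

There are now two cases. Suppose first that every set $H$ of at most $2s^{10}$ points satisfies
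$$\Pr_z\big[\,|\mathrm{Sens}(z)\setminus H|>m\,\big]\ge s^{-2}.$$
The footprints of the earlier examples always form such a set. So each of the $s^8$ indices is new with conditional probability at least $s^{-2}$. With probability $1-o(1)$ at least $s^5$ are new. The list is then a receipt, and the learner stops in step 1.

Otherwise some $H$ violates the inequality. Since $|\mathrm{Sens}(z)|\le s$, this $H$ satisfies (3). If step 2 is reached, Lemma 6 shows that with probability $1-o(1)$ its output has correlation at least $(1-5/s)\rho^m\ge\gamma$. This proves part 1.

*The lower bound.* Fix an algorithm with time and advice length at most $t=\lceil2^{\delta n/4}\rceil$. An *experiment on $j$* runs it on examples of $f^{(j)}$, and then evaluates its hypothesis on $u$ random test points. The experiment makes at most $(u+1)t\le T$ oracle queries.

Let $p_n$ be the probability over $\mathcal O$ that, with some advice, the algorithm learns every member of $\mathcal F_n$ with error $(1-1/n)\varepsilon$. Fix such an oracle and such advice. By Hoeffding's inequality, each experiment passes with probability at least $0.6$.

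Choose $j_1,\dots,j_t$ independently and uniformly, and run independent experiments on them. With probability at least $1/2$, all of the following hold:

- at least $t/2$ experiments pass;
- the indices are distinct;
- for $i\ne k$, experiment $i$ receives no answer that comes from block $j_k$.

The first holds with probability $1-o(1)$. The other two fail with probability at most $t^2(T+1)2^{-n}=o(1)$, because $j_k$ is independent of experiment $i$.

Delete the blocks $j_1,\dots,j_t$ from the secret part of the oracle, leaving the public part unchanged. Rerun the experiments with the same examples, test points and coins. When the three conditions hold, experiment $i$ is unchanged until it makes a query that hits block $j_i$. So at least $t/2$ of the rerun experiments win against their own blocks.

We now bound the probability of this last event over a random oracle, for fixed advice and fixed distinct indices. Let $w(B)$ be the greatest winning probability of any player, conditional on $B$. Corollary 5 gives $\mathbb E\,w(B)\le2^{-n/2}$.

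Condition on all undeleted blocks and on the functions $B^{(j_i)}$. This fixes the modified oracle. The rerun experiments are now independent games, and game $i$ is won with probability at most $w(B^{(j_i)})$. The functions $B^{(j_i)}$ are themselves independent. Hence any specified $\lceil t/2\rceil$ games are all won with probability at most $2^{-nt/4}$.

A union bound over the advice and the set of games gives
$$p_n/2\le2^{t+1}\cdot2^t\cdot2^{-nt/4}.$$
So $p_n\le2^{-n}$ for large $n$. By Borel–Cantelli, the algorithm almost surely fails for all large $n$. There are countably many algorithms, so almost every oracle satisfies both parts of the theorem. □

## 4 Application to learning circuits

We first record what duplication achieves. The bound is Levin's [Lev87]. For completeness we include a proof that uses only random examples, by the boosting method of [Imp95, TTV09]. It holds relative to every oracle.

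**Proposition 7** *Let $0<\rho<1$ and $\eta>0$. Given random examples of $f$ and a circuit $h$ with $\mathbb E[hf_m]\ge\rho^m+\eta$, one can find a circuit having correlation at least $\rho$ with $f$. The algorithm succeeds with probability $0.99$ and runs in time polynomial in $n,m,1/\eta$ and the size of $h$.*

**Proof** Put $\tau=\eta/(2m)$. Maintain a function $p:\{0,1\}^n\to[-1,1]$, initially $0$. Suppose that $\mathbb E[f\,\mathrm{sgn}\,p]<\rho$. We look for a $\pm1$-valued $\phi$ that correlates with $f-p$.

If $\mathbb E|p|>\rho+\tau$, then $\phi=-\mathrm{sgn}\,p$ satisfies $\mathbb E[(f-p)\phi]>\tau$. Otherwise
$$\mathbb E\Big[h\prod_i p(x_i)\Big]\le(\mathbb E|p|)^m\le\rho^m+\eta/2 .$$
Replace the factors $p(x_i)$ by $f(x_i)$ one at a time. For some $i$, the quantity $|\mathbb E_{x_i}[(f-p)(x_i)\,h]|$ has mean at least $\tau$ over the other arguments. It is at most $2$. So fixing those arguments at random gives, with probability at least $\tau/4$, a restriction $\phi$ of $\pm h$ with $\mathbb E[(f-p)\phi]\ge\tau/2$.

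In either case, sampling finds a $\phi$ with $\mathbb E[(f-p)\phi]\ge\tau/4$. Replace $p$ by $p+\tau\phi/4$, truncated to $[-1,1]$. This lowers $\mathbb E(f-p)^2$ by at least $\tau^2/16$. After at most $16/\tau^2$ updates the search must fail, and we output $\mathrm{sgn}\,p$. □

Say that polynomial-size circuits are *$\alpha$-weakly learnable* if, for every $c$, circuits with $n$ inputs and size $n^c$ can be learned with correlation $2^{-O(n^\alpha)}$ in time $2^{O(n^\alpha)}$. Relative to an oracle, these circuits may have oracle gates.

**Theorem 8** *Let $0<\alpha\le1/2$ be rational, and let $\beta=\alpha/(1-\alpha)$.*

1. *Relative to every oracle, if polynomial-size circuits are $\alpha$-weakly learnable, then they can be learned with any constant error in time $2^{O(n^\beta)}$.*
2. *Relative to some oracle, polynomial-size circuits are $\alpha$-weakly learnable, but every algorithm without advice that runs in time $2^{n^\beta/10}$ fails, for infinitely many $n$, to learn circuits of size $O(n)$ with error $1/5$.*

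**Proof** Note that $\alpha(1+\beta)=\beta$.

For part 1, let $\varepsilon$ be the desired error. Run the weak learner on $f_m$ with $m=\lceil An^\beta\rceil$, repeating and testing to raise its confidence. It takes time $2^{O(A^\alpha n^\beta)}$ and achieves correlation $2^{-O(A^\alpha n^\beta)}$. For a large constant $A$ this exceeds $2(1-2\varepsilon)^m$, and Proposition 7 applies.

*The oracle for part 2.* Take $\varepsilon=1/4$ and $\delta=1/2$. Let $n_1$ be large and $n_{i+1}=4^{n_i}$. Choose one independent block at each length $n_i$. The oracle contains TQBF and, for each $n=n_i$, three further parts:

- (a) the evaluation queries $(K,x)$ for block $i$;
- (b) the list queries for block $i$, and a complete language for polynomial space with access to its function $B$, all padded to length at least $2^{\log^2n}$;
- (c) a complete language for polynomial space with access to all the data of blocks $1,\dots,i$, padded to length at least $2^{n^\beta}$.

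Queries without the required padding return $\bot$. All queries at scale $i$ have length at least $n_i$. A single polynomial-space machine with access to blocks $1,\dots,i$ answers every query at these scales.

*The weak learner.* Consider a target circuit with $\ell$ inputs and size at most $s=\ell^c$, where $\ell$ is large. Let $n=n_i$ be the largest scale with $n_i\le s$. The circuit cannot query later scales.

Suppose first that $\ell\ge n^{1+\beta}$. Then $2^{n^\beta}\le2^{\ell^\alpha}$, so the learner can afford queries to part (c). It uses them to find an oracle circuit of size at most $s$ that agrees with $\mathrm{poly}(s)$ examples. By a union bound over circuits, this hypothesis has correlation at least $1/2$ with probability $1-o(1)$.

Suppose instead that $\ell<n^{1+\beta}$. Then $s\le n^{2c}$, so the target cannot query parts (b) or (c) at scale $i$. Its queries to part (a) can be simulated with $f$-gates by hardwiring $K$.

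The tables of all earlier blocks have at most $n$ bits in total. Given these tables, queries at earlier scales are decidable in polynomial space. They can therefore be simulated by polynomial-size circuits with TQBF gates and hardwired tables.

The target is thus $C^f$ for a construction $C$ of size $\mathrm{poly}(s)$, and this size bound is admissible. Almost surely Lemma 6 holds at all large scales, so we can run the weak learner of Section 3, with one block and padded queries. Since $n>\ell^{1-\alpha}$,
$$m=\lfloor2\ell/n\rfloor\le2\ell^\alpha .$$
The learner achieves correlation at least $2^{-2\ell^\alpha-1}$. As $n\le\ell^c$, its running time is
$$\mathrm{poly}\big(s,\,2^m,\,2^{\log^2n}\big)=2^{O(\ell^\alpha)}.$$

*The lower bound.* Let the target be the function $f$ of block $i$, which has an oracle circuit of size $O(n)$. An algorithm running in time $2^{n^\beta/10}$ cannot query part (c) at scale $i$, or any later scale. Neither can its hypothesis.

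Run the algorithm and evaluate its hypothesis on $u$ test points. This makes at most $T=\lfloor2^{n/4}\rfloor$ queries. Until a query hits block $i$, all answers are determined by $B$ and the earlier blocks. So by Corollary 5, the experiment passes with probability at most $2^{-n/2}$, taken over the oracle and the run.

If the algorithm learns $f$ with error $1/5$ relative to a given oracle, the experiment passes with probability at least $0.6$. Such oracles therefore have probability at most $2\cdot2^{-n/2}$. By Borel–Cantelli and countability, almost surely every such algorithm fails at all but finitely many scales. □
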